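# Kernel Query Complexity of the Hilbert Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert Sinkhorn divergence (HSD) of two point clouds is determined by their kernel matrix. We ask how much of that matrix must be read to estimate it. Consider two clouds of $n$ points on the unit sphere of $\mathbb R^d$, with a fixed Gaussian or linear kernel that is accessed only through evaluations. Nyström reconstruction gives the exact value from $2nd$ evaluations. We prove that this is nearly optimal for small regularization $\epsilon$. For every $\gamma\in(0,1)$ there are $c,C>0$ such that, for large $n$, additive error $(\log n)^{-C}$ requires $n^{1-\gamma}d$ evaluations whenever $(\log n)^C\le d\le n$ and $0\le\epsilon\le c/\log n$. The bound holds for adaptive randomized algorithms with unlimited computation. The range of $\epsilon$ is optimal up to a constant factor: for $17/(\gamma\log n)\le\epsilon\le1$, subsampling needs at most $n^\gamma$ evaluations.

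## 1. Introduction

Optimal transport can be carried out in a reproducing kernel Hilbert space [4]. Li, Wang, Li, Pang and Xu [1] combined it with entropic regularization [2] to obtain the HSD, which they compute by Sinkhorn iterations on a kernel matrix. Forming that matrix takes quadratically many kernel evaluations, and they propose Nyström approximation as a future remedy. This paper bounds what any such remedy can achieve.

**Related work.** Three lines of work are relevant. The first accelerates entropic transport. Nyström approximation is effective in low dimension [3]. Subsampling is effective in every dimension, with constants exponential in $1/\epsilon$ [5]; see also [6].

The second counts kernel evaluations. Tight or nearly tight bounds are known for ridge regression and $k$-means [8], following [7]. Positive semidefiniteness can change the answer substantially. For example, it permits low-rank approximation from nearly linearly many entries [9].

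The third studies unregularized transport with arbitrary costs. Beretta and Rubinstein [10] reach any constant additive error with truly subquadratically many queries. The closest result to ours is due to Azarmehr, Behnezhad, Roghani and Rubinstein [13], building on [11, 12]. They show that in a general metric, a small enough constant error requires $\Omega(n^{2-\gamma})$ distance queries.

**Motivations.** The bound of [13] does not settle the question for kernels. Its hard graphs have degree $\Delta=n^{\Omega(1)}$. Converting an adjacency matrix $A$ into the kernel matrix $I+A/\Delta$ shrinks both the accuracy and the admissible regularization by a power of $n$, and uses dimension of order $n$. This leaves room for a fast method at the moderate accuracies and regularizations for which Sinkhorn iterations are intended.

**Contributions.**

- We prove the lower bound $n^{1-\gamma}d$ at inverse polylogarithmic accuracy, for $\epsilon\le c/\log n$ and every dimension from polylogarithmic to $n$ (Thm. 1). It is within a factor $2n^\gamma$ of exact reconstruction.
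- We locate the transition to few evaluations at $\epsilon\asymp1/\log n$ (Cor. 1). At this scale the entropy term can be far larger than the accuracy, so the proof must treat the regularized problem directly.
- In the same regime, we show that $n^{1-\gamma}$ of the weights must be read when the kernel matrix is known and the weights are not (Cor. 2).

Three ideas in the construction come from Behnezhad, Roghani and Rubinstein: layers joined by rare edges and vertices that erase information [11], and recursion to overcome cycles [12]. We recast them as an encoding by random permutations that can be simulated exactly. The encoding remains hard when the underlying sparse graph is public, which lets us realize it by a kernel in each of these dimensions.

## 2. Preliminary

**Definition 1 (Admissible kernel).** *A kernel $k(x,y)=\psi(\langle x,y\rangle)$ on unit vectors is admissible if it is positive semidefinite in every dimension, and $\psi$ is Lipschitz and strictly increasing on $[-1,1]$ with $\psi(1)=1$.*

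Examples are the linear kernel and the Gaussian kernel of any fixed bandwidth. The induced cost is $c_{\mathcal H}(x,y)=2-2k(x,y)\in[0,4]$.

**Definition 2 (HSD [1]).** *For $\epsilon\ge0$,*
$$\mathcal S_\epsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c_{\mathcal H}\,d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$

We identify graphs with their edge sets. The *cycle rank* $\mathrm{cyc}(J)$ is the number of edges of $J$ outside a spanning forest. The *deficiency* of a fractional matching in a balanced bipartite graph is the number of left vertices minus its total mass. Logarithms are natural. Asymptotic notation refers to $n\to\infty$ with $\gamma$ and $\psi$ fixed.

## 3. Kernel query complexity

### 3.1. Formulation

The input consists of unit vectors $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$, and $\mu,\nu$ are uniform on the two lists. An algorithm does not see coordinates. It adaptively names two of the $2n$ points and receives their exact kernel value.

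**Definition 3.** *$Q(n,d,\epsilon,\delta)$ is the least number of evaluations with which a randomized algorithm estimates $\mathcal S_\epsilon(\mu,\nu)$ within $\delta$, with probability at least $2/3$ on every input.*

**Theorem 1 (Lower bound).** *Fix an admissible kernel and $\gamma\in(0,1)$. There are $c,C>0$ such that for all large $n$, all $(\log n)^C\le d\le n$ and all $0\le\epsilon\le c/\log n$,*
$$Q\big(n,d,\epsilon,(\log n)^{-C}\big)\ge n^{1-\gamma}d .$$

All proofs are in the supplement. The case $\epsilon=0$ is the kernel Wasserstein cost of [4].

### 3.2. Upper bounds

The following bounds use known methods.

**Proposition 1.** *For an admissible kernel, $Q(n,d,\epsilon,0)\le2nd$. If $0<\epsilon,\delta\le1$, then $Q(n,d,\epsilon,\delta)=O(e^{16/\epsilon}\delta^{-4})$ with an absolute constant.*

Together with Thm. 1, they give the transition.

**Corollary 1 (Threshold).** *With the kernel, $\gamma,c,C,n,d$ as in Thm. 1 and $\delta=(\log n)^{-C}$,*
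$$n^{1-\gamma}d\le Q\le 2nd\quad\text{if }\epsilon\le\frac c{\log n},\qquad\qquad Q\le n^\gamma\quad\text{if }\frac{17}{\gamma\log n}\le\epsilon\le1 .$$

## 4. Theoretical properties of the hard instance

### 4.1. Construction

Let $r$ be the least integer with $1.01^r\gamma/2>1$. Put
$$C_1=6\cdot2^r(r+2)+2r+1,\quad N=\Big\lfloor \frac n{(\log n)^{C_1}}\Big\rfloor,\quad \lambda=(\log N)^{r+2},\quad L=\Big\lceil\frac{2\log N}{\log\lambda}\Big\rceil .$$
For $0\le i\le r$, put
$$\gamma_i=1.01^{r-i}\gamma/2,\qquad q_i=\lfloor N^{1-\gamma_i}\rfloor,\qquad D_i=\lambda^{6\cdot2^i},\qquad t_i=\frac{\gamma_i\log N}{5\log D_i}.$$
Thus $q_0=0$, and $\gamma_i\le1$ for $i\ge1$.

**Graphs.** Let $U,V$ be disjoint sets of size $N$. Give each $e\in U\times V$ independent bits $\omega_0(e),\dots,\omega_r(e)$, with
$$\mathbb P(\omega_r(e)=1)=D_r/N,\qquad \mathbb P(\omega_{i-1}(e)=1)=D_i^{-1/2}\quad(1\le i\le r).$$
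Let $G_i=\{e:\omega_j(e)=1\text{ for all }j\ge i\}$, a random graph of density $D_i/N$. We condition the bits on the following event $\mathcal E$: $|G_r|\le2ND_r$, and for $1\le i\le r$,
$$|J|\ge t_i\,\mathrm{cyc}(J)\qquad\text{for all }J\subseteq G_i\text{ with }|J|\le2q_i. \tag{1}$$

**Tables.** A *table* $T$ of width $f$ assigns a partial injection $T(e):[f]\to[f]$ to each $e\in U\times V$. Its *graph over $G$* has sides $U\times[f]$ and $V\times[f]$. It joins $(u,a)$ to $(v,b)$ when $uv\in G$ and $T(uv)(a)=b$.

**Encoding.** We define a random table $\mathrm{Enc}(T)$. Start with
$$\Omega=[f]\times\{0,1\},\qquad A=[f]\times\{0\},\qquad B=[f]\times\{1\}.$$
Let $\sigma_e\in\mathrm{Sym}(\Omega)$ exchange $(a,1)$ with $(T(e)(a),0)$ whenever $T(e)(a)$ is defined, and fix everything else. Restricting $\sigma_e$ to a partial map $\Omega\setminus A\to\Omega\setminus B$ recovers $T(e)$. Repeat the following step $L$ times with fresh randomness.

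1. Declare each vertex of $U\cup V$ *corrupt* independently with probability $1/\lambda$. Draw independent uniform *masks* $g_v\in\mathrm{Sym}(\Omega)$. For $e\ni v$, let $g_{v,e}=g_v$ if $v$ is not corrupt, and let $g_{v,e}$ be a fresh uniform permutation otherwise. For $e=uv$, put
$$w_e=g_{v,e}\,\sigma_e\,g_{u,e}^{-1}.$$
2. Adjoin two new $f$-element sets $A',B'$, on which all permutations so far act as the identity. Fix an involution $\alpha$ exchanging $A$ with $A'$ and an involution $\beta$ exchanging $B$ with $B'$, each fixing all other elements. Declare each $e$ *special* independently with probability $\lambda^{-3}$, and put
$$\sigma'_e=\begin{cases}(g_v\beta g_v^{-1})\,w_e\,(g_u\alpha g_u^{-1})&\text{if }e\text{ is special},\\ w_e&\text{otherwise.}\end{cases}$$
3. Replace $(\Omega,A,B,\sigma)$ by $(\Omega\cup A'\cup B',A',B',\sigma')$.

Finally, $\mathrm{Enc}(T)(e)$ is the restriction of $\sigma_e$ to a partial map $\Omega\setminus A\to\Omega\setminus B$. This table has width $(2L+1)f$.

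**The two cases.** The table $T_0$ has width 1. Every entry is the identity in the YES case, and every entry is empty in the NO case. For $1\le i\le r$, let $T_i(e)=\mathrm{Enc}(T_{i-1})(e)$ if $\omega_{i-1}(e)=1$, and let $T_i(e)$ be empty otherwise.

Let $\Gamma_i$ be the graph of $T_i$ over $G_i$. From now on, $\Gamma=\Gamma_r$ and $f=(2L+1)^r\le(\log N)^r$.

### 4.2. Indistinguishability

**Proposition 2.** *Suppose a randomized algorithm is given $G_r$ and adaptively reads at most $N^{1-\gamma/2}$ entries $T_r(e)$ with $e\in G_r$. Its acceptance probabilities in the two cases differ by $o(1)$, uniformly over algorithms.*

### 4.3. Entropic gap

A *slot* is a pair $h=xy$ with $x=(u,a)$, $y=(v,b)$ and $uv\in G_r$. There are $K=f^2|G_r|$ slots. Form $\Gamma^*$ by replacing every slot with a path
$$x-h_1-h_2-h_3-h_4-y,$$
omitting the middle edge $h_2h_3$ when $h\notin\Gamma$. The vertices $x,h_2,h_4$ are *sources*, and the others are *targets*.

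Each side has $fN+2K\le5f^2D_rN\le n$ vertices. Add isolated edges until each side has exactly $n$. Then $\Gamma^*$ has at most $3n$ edges.

For a doubly stochastic source-by-target matrix $P$, let $\tau(P)$ be its mass outside $\Gamma^*$. Define
$$F(\kappa)=\min_P\Big[\kappa\,\tau(P)+\epsilon\sum_{i,j}P_{ij}\log P_{ij}\Big].$$
We compare two values of $\kappa$ on the same instance, which avoids having to estimate the large entropy term.

**Proposition 3.** *For every $\kappa>0$ there is $c=c(\gamma,\kappa)>0$ with the following property. With probability $1-o(1)$, we have $|G_r|\ge N/2$ and, for all $0\le\epsilon\le c/\log n$,*
$$F(2\kappa)-F(\kappa)\le0.1\,\kappa N\quad\text{(YES)},\qquad\qquad F(2\kappa)-F(\kappa)\ge0.3\,\kappa N\quad\text{(NO)}.$$

Thm. 1 follows by realizing $\Gamma^*$ on the sphere so that learning one table entry costs nearly $d$ kernel evaluations.

## 5. Applications

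### 5.1. Fixed supports

In the image application of [1], the support is fixed and only the weights vary. One might then hope to preprocess the kernel matrix once and inspect few weights afterwards. On general supports this is impossible.

**Corollary 2.** *Take the kernel and parameters of Thm. 1. An algorithm is given unit vectors $x_1,\dots,x_{2n},y_1,\dots,y_n\in\mathbb R^d$ in full. The measure $\nu$ is uniform on the $y_j$, and $\mu$ is uniform on an unknown half of the $x_i$. Estimating $\mathcal S_\epsilon(\mu,\nu)$ within $(\log n)^{-C}$, with probability $2/3$ on every input, requires reading $n^{1-\gamma}$ weights of $\mu$.*

### 5.2. Debiasing and subsampling

**Corollary 3.** *Thm. 1 also holds for the debiased divergence $\mathcal S_\epsilon(\mu,\nu)-\frac12\mathcal S_\epsilon(\mu,\mu)-\frac12\mathcal S_\epsilon(\nu,\nu)$.*

**Remark.** Theorem 4 of [1] gives a sample size polynomial in the number of basis functions, the inverse accuracy and a norm bound $M$. Take the linear kernel with $d=\lceil(\log n)^C\rceil$ and $\epsilon=c/\log n$. If that theorem applied with $M$ polynomial in $d$ and $1/\epsilon$, subsampling would use polylogarithmically many evaluations. Thm. 1 rules this out.

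## 6. Conclusion

At inverse polylogarithmic accuracy and in dimension at least polylogarithmic, the number of kernel evaluations needed for the HSD changes at $\epsilon\asymp1/\log n$. Below that scale, reconstructing the whole matrix is nearly optimal in the worst case. Our exponent $C$ grows as $\gamma$ decreases, and we do not determine the complexity at constant additive error. The bound of Thm. 1 counts kernel evaluations and is not a running-time bound for algorithms that see coordinates.

# Supplement

## A. Proof of Proposition 2

An *exact simulation* of an algorithm reproduces the law of its whole run.

**Lemma 1 (Masking).** *Fix the permutations $\sigma_e$, and draw $g,w$ as in item 1 of the encoding. Suppose an adaptive algorithm reads $w_e$ for $e\in X$ and $g_v$ for $v\in Y$. It has an exact simulation that reads $\sigma_e$ only on a set $R\subseteq X$, where*
$$\mathbb E|R|\le13\lambda\,\mathbb E\big[|Y|+\mathrm{cyc}(X)\big].$$

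*Proof.* Call an edge *closing* if it creates a cycle when it is first read. Make the algorithm read the masks at both ends of a closing edge before it reads that edge. This enlarges $Y$ to a set $\bar Y$ with $|\bar Y|\le|Y|+2\,\mathrm{cyc}(X)$.

At any time, the non-closing edges form a forest. Let $W$ be the union of its paths between vertices of $\bar Y$. A *node* is a vertex of $\bar Y$ or a vertex of degree at least 3 in $W$. The nodes cut $W$ into at most $2|\bar Y|$ paths, called *segments*.

Both $W$ and the set of nodes grow with time, so an existing segment can only be subdivided. The segments that ever occur therefore form a laminar family whose minimal members are the final segments. There are at most $4|\bar Y|$ of them.

A segment is *live* if none of its interior vertices is corrupt. Let $R$ consist of the closing edges and the edges of live segments. This set also grows with time.

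Fix the queries and the corrupt set. We claim that the answers on $X\setminus R$ are independent and uniform, and independent of all other answers. If a permutation $g_{v,e}$ occurs in no remaining answer except $w_e$, then $w_e$ is uniform and independent of the other remaining answers, and we may remove $e$. This rule applies at a leaf outside $\bar Y$, so it removes all forest edges outside $W$. It also removes an edge at a corrupt interior vertex of a segment. The rest of that segment is then removed leaf by leaf. This proves the claim.

Consequently, given the corrupt set, the joint law of the answers is determined by $R$, by $\sigma|_R$, and by which vertices incident to $R$ are corrupt.

The simulator draws corruption statuses only when needed. On each query it updates the segments and draws the status of every node not yet examined. In each segment with no known corrupt interior vertex, it examines the remaining interior vertices one by one, stopping at the first corrupt one. It now knows $R$, and it reads $\sigma|_R$. It then draws the new answer from its conditional law given the earlier answers. For every completion of the corrupt set this is the true conditional law, so the simulation is exact.

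Let $I$ count the vertices examined while interior to a segment. Each is corrupt with probability $1/\lambda$, independently of the simulator's past. Each segment that ever occurs yields at most one corrupt outcome. Hence $\mathbb EI\le4\lambda\,\mathbb E|\bar Y|$.

Every interior vertex of a final live segment is counted by $I$, so $|R|\le I+2|\bar Y|+\mathrm{cyc}(X)$. Taking expectations proves the lemma. ∎

**Lemma 2 (Encoding).** *Fix a table $T$. Suppose an adaptive algorithm reads $\mathrm{Enc}(T)$ on a set $X$ of at most $N$ edges. It has an exact simulation that reads $T$ only within $X$, on at most $N^{-1}+26\lambda\,\mathbb E\,\mathrm{cyc}(X)$ edges in expectation.*

*Proof.* Undo the steps from last to first. Let $a_j$ be the expected number of edges at which the output of step $j$ is read, so $a_L\le N$.

To answer a first query to $\sigma'_e$, draw whether $e$ is special and read $w_e$. If $e$ is special, also read the masks at its ends. This reads at most $2\lambda^{-3}a_j$ masks in expectation. All edges read lie in $X$, and cycle rank is monotone. For $\lambda\ge26$, Lemma 1 therefore gives
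$$a_{j-1}\le13\lambda\big(2\lambda^{-3}a_j+\mathbb E\,\mathrm{cyc}(X)\big)\le a_j/\lambda+13\lambda\,\mathbb E\,\mathrm{cyc}(X).$$
Iterate, and use $\lambda^L\ge N^2$. ∎

The next proof uses a closure operation in the style of [15], and the long paths in locally sparse graphs exploited in [16].

**Lemma 3 (Few cycles).** *Let $G$ be a known graph with $|J|\ge t\,\mathrm{cyc}(J)$ whenever $J\subseteq G$ and $|J|\le2q$. Suppose each edge is open with probability at most $p$, conditionally on the states of all other edges. If an algorithm adaptively tests at most $q$ edges, the set $X$ of open edges it finds satisfies*
$$\mathbb E\,\mathrm{cyc}(X)\le2q\,p^{t/6}.$$

*Proof.* We may assume the algorithm is deterministic. Put $\Phi(J)=|J|-\frac t2\mathrm{cyc}(J)$. Then $\Phi(J)\ge|J|/2$ for $|J|\le2q$.

Set $W_0=\emptyset$. When $e_j$ is tested, let $W_j$ minimize $\Phi$ among subsets of $G$ of size at most $2q$ that contain $W_{j-1}\cup\{e_j\}$, breaking ties by a fixed rule. Reveal all edges of $W_j$.

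Inductively $\Phi(W_j)\le\Phi(W_{j-1})+1\le j$. Hence $|W_j|\le2j$, and each minimization is over a nonempty family. The set $W_j$ is determined by the states on $W_{j-1}$.

Let $H_j$ be the multigraph obtained from $W_j$ by contracting $W_{j-1}$. By minimality of $W_{j-1}$, every $J\subseteq H_j$ satisfies
$$\mathrm{cyc}_{H_j}(J)=\mathrm{cyc}(W_{j-1}\cup J)-\mathrm{cyc}(W_{j-1})\le2|J|/t. \tag{2}$$
An edge that closes a cycle still does so after contraction. So at step $j$, the cycle rank of the revealed open edges grows by at most the cycle rank of the open part of $H_j$.

Suppose a subgraph of $H_j$ contains a cycle, and let $J$ be its 2-core. Suppressing vertices of degree 2 shows that $J$ splits into at most $3\,\mathrm{cyc}_{H_j}(J)$ paths or cycles whose interior vertices have degree 2. By (2), one of them has length at least $t/6$.

Every cycle through one of its edges contains all of them. Deleting one such edge lowers the open cycle rank by at most 1, and only if all of these edges are open. Given the past, this has probability at most $p^{t/6}$.

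Repeat until no cycle remains. The open part of $H_j$ thus has conditional expected cycle rank at most $|H_j|\,p^{t/6}$. Finally, $\sum_j|H_j|\le2q$. ∎

*Proof of Proposition 2.* A *stage-$i$ algorithm* is given $\omega_i,\dots,\omega_r$ and reads at most $q_i$ entries of $T_i$ on $G_i$. We convert it into a stage-$(i-1)$ algorithm, changing its acceptance probability by $o(1)$ in each case.

Let $X\subseteq G_{i-1}$ be the set of queried edges with $\omega_{i-1}(e)=1$. Condition on all randomness except $\omega_{i-1}$. This fixes $G_i$ and $\mathrm{Enc}(T_{i-1})$, so the algorithm becomes a decision tree that tests bits of $\omega_{i-1}$.

The event $\mathcal E$ is decreasing. Hence each of these bits, given all the others, equals 1 with probability either $D_i^{-1/2}$ or $0$. By (1) and Lemma 3,
$$\mathbb E\,\mathrm{cyc}(X)\le2q_iD_i^{-t_i/12}=2q_iN^{-\gamma_i/60}.$$

The new algorithm knows $\omega_{i-1}$. It answers "empty" when $\omega_{i-1}(e)=0$, and otherwise uses Lemma 2. Its expected number of reads of $T_{i-1}$ is at most
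$$N^{-1}+52\lambda N^{1-61\gamma_i/60}=o(N^{1-\gamma_{i-1}}).$$
By Markov's inequality, it needs more than $q_{i-1}$ reads with probability $o(1)$. We stop it in that event.

After $r$ conversions we have an algorithm that reads nothing. It sees only the bits $\omega$, whose law is the same in both cases. ∎

## B. Proof of Proposition 3

**Lemma 4.** *Before conditioning, $\mathbb P(\mathcal E)\ge e^{-\sqrt N}$ for large $N$.*

*Proof.* We use Harris's inequality [14]: decreasing events of independent bits are positively correlated. Fix $i\ge1$ and write $D=D_i$, $t=t_i$. It suffices to check (1) for connected $J$.

A violating $J$ of cycle rank 1 contains a cycle shorter than $t$. There are at most $N^\ell$ possible cycles of length $\ell$, each present with probability $(D/N)^\ell$. So there is no such cycle with probability at least
$$\exp\Big(-2\sum_{\ell<t}D^\ell\Big)\ge\exp(-4N^{1/5}).$$

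Any other connected violating $J$ has $v\le2N^{1-\gamma_i}$ vertices and $j=v+\ell$ edges, where $\ell\ge1$ and $j<2t\ell$. For given $j,\ell$, the expected number of these is at most
$$\binom{2N}v\binom{v^2}j\Big(\frac DN\Big)^j\le(15D)^j\Big(\frac vN\Big)^\ell\le\big[2(15D)^{2t}N^{-\gamma_i}\big]^\ell\le N^{-\ell\gamma_i/2}.$$
The sum over $j$ and $\ell$ is $o(1)$. Also $|G_r|\le2ND_r$ with probability $1-o(1)$. Harris's inequality now gives $\mathbb P(\mathcal E)\ge(1-o(1))\exp(-4rN^{1/5})$. ∎

**Lemma 5 (Sheets).** *With probability $1-o(1)$, we have $|G_r|\ge N/2$ and the following holds for some $z$ with $fz\le N/1000$. After $fz$ vertices are removed from each side, the vertices of $\Gamma$ split into $f$ sheets, each with $N-z$ vertices per side. Each sheet has an integer level in $[-rL,rL]$, and:*

*(a) Every remaining edge lies within a sheet, or its left end has strictly lower level than its right end.*

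*(b) Exactly one sheet has level 0. In the NO case it contains no edges.*

*(c) In the YES case, every sheet has an edge between any set of at least $N/\lambda$ of its left vertices and any set of at least $N/\lambda$ of its right vertices.*

*Proof.* Let $z$ count the vertices of $U\cup V$ that are corrupt in at least one of the $rL$ steps. Then $\mathbb E[fz]\le2fNrL/\lambda=o(N)$, so $fz\le N/1000$ with probability $1-o(1)$. Keep $N-z$ never-corrupt vertices in each of $U$ and $V$, together with the vertices of $\Gamma$ above them.

While $T_{i-1}$ is being encoded, follow the graph over $G_{i-1}$ of the partial maps $\sigma_e:\Omega\setminus A\to\Omega\setminus B$. It starts as $\Gamma_{i-1}$ and ends as $\Gamma_i$. The graph $\Gamma_0$ is a single sheet of level 0, equal to $G_0$ or empty.

Consider the $j$th step, counted over all encodings. On retained edges, $\sigma'_e$ equals $g_v\beta\sigma_e\alpha g_u^{-1}$ if $e$ is special, and $g_v\sigma_eg_u^{-1}$ otherwise. The masks fix $A'$ and $B'$ pointwise. After relabeling the vertices above each $u$ and $v$, we may therefore take all masks to be the identity.

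The left labels are now $(\Omega\setminus A)\cup A\cup B'$, and the right labels are $(\Omega\setminus B)\cup A'\cup B$. Direct inspection shows three things.

- The edges from $\Omega\setminus A$ to $\Omega\setminus B$ are unchanged.
- For $a\in A$, the right label $\alpha a$ is joined only to the left label $a$, and exactly over the special edges.
- For $b\in B$, the left label $\beta b$ is joined only to the right label $b$, and exactly over the special edges.

Make each pair $(a,\alpha a)$ a sheet of level $-j$, and each pair $(\beta b,b)$ a sheet of level $j$. This preserves (a) and (b).

In the YES case, each sheet contains a copy of all retained edges of $G_0$ that are special in some one step. Before conditioning, the special edges of $G_0$ for a given step form a random graph of density $\lambda^3/N$. It misses some rectangle with both sides of size at least $N/\lambda$ with probability at most $4^Ne^{-\lambda N}$.

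By Lemma 4, this probability remains $o(1)$ after conditioning on $\mathcal E$ and summing over steps. This proves (c). It also shows that a maximal matching of $G_0$ has at least $N/2$ edges, so $|G_r|\ge N/2$. ∎

*Proof of Proposition 3.* Assume the conclusion of Lemma 5. For a fractional matching $p$ of $\Gamma$, define a fractional matching $\bar p$ of $\Gamma^*$. It puts masses $(p_h,1-p_h,p_h,1-p_h,p_h)$ along the path of slot $h$, with $p_h=0$ if $h\notin\Gamma$, and mass 1 on each added isolated edge. It has the same deficiency as $p$.

*From couplings to matchings.* Let $P$ be doubly stochastic, and put $\tau=\tau(P)$. Its restriction to $\Gamma^*$ leaves total slack $\tau$ on each side. Let $P_1,\dots,P_5$ be its masses along the path of $h$, with $P_3=0$ if the middle edge is omitted. Let $s_h$ be the total slack at $h_1,\dots,h_4$, and put $p_h=\min(P_1,P_3,P_5)$.

The slack at $h_j$ is $1-P_j-P_{j+1}$. Hence $P_1,P_3,P_5$ are within $s_h$ of $p_h$, and $P_2,P_4$ are within $2s_h$ of $1-p_h$. Thus $p$ is a fractional matching of $\Gamma$ with
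$$\text{deficiency}(p)\le3\tau,\qquad\|P-\bar p\|_{\ell^1(\Gamma^*)}\le14\tau. \tag{3}$$

*The NO case.* By (a) and (b), left vertices of level at least 0 are adjacent only to right vertices of positive level and to removed vertices. Every fractional matching of $\Gamma$ therefore has deficiency at least $N-z-fz\ge0.9N$. By (3), every $P$ has $\tau(P)\ge0.3N$. Using the minimizer for $2\kappa$ as a competitor for $\kappa$ proves the claim.

*The YES case.* Let $P$ be a minimizer for $\kappa$. Since $F(2\kappa)\le F(\kappa)+\kappa\tau$, it suffices to show $\tau\le N/10$. Suppose $\tau>N/10$. We modify the matching $p$ of (3) in three steps.

First, delete its mass at removed vertices, which is at most $2fz\le\tau$. On the union of the sheets, the deficiency is now at most $4\tau$.

Second, delete all mass between different sheets. For each $j$, right vertices of level at most $j$ receive mass only from the equally numerous left vertices of level at most $j$. So at most $4\tau$ passes from levels $\le j$ to levels $>j$. Summing over $j$, we delete at most $8rL\tau$.

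Third, add mass greedily inside the sheets until every edge within a sheet has a saturated end. This adds at most $(8rL+4)\tau$. By (c), each sheet now has fewer than $N/\lambda$ unsaturated vertices on one of its sides, and hence deficiency below $N/\lambda$.

The resulting matching $p'$ satisfies $\|p-p'\|_1\le21rL\tau$. Its deficiency in $\Gamma$ is at most $fN/\lambda+fz\le\tau/2$. Complete $\bar p'$ to a doubly stochastic matrix $P'$. Then
$$\tau(P')\le\tau/2,\qquad\|P-P'\|_{\ell^1(\Gamma^*)}\le120\,rL\tau.$$

We now compare entropies. For $a,b\in[0,1]$, $x=|a-b|$ and $0<\eta\le1$,
$$|a\log a-b\log b|\le x\log(e/x)\le x\log(1/\eta)+\eta.$$
Take $\eta=N/n$. Passing from $P$ to $P'$ increases the sum of $P\log P$ over the at most $3n$ edges of $\Gamma^*$ by at most
$$120\,rL\tau\log(n/N)+3N=O(\tau\log n).$$
Here we used $L=O(\log n/\log\log n)$ and $\log(n/N)=O(\log\log n)$.

Outside $\Gamma^*$, we have $\sum P'\log P'\le0$. Jensen's inequality gives $\sum P\log P\ge\tau\log(\tau/n^2)\ge-2\tau\log n$ there.

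The objective therefore changes by at most $-\kappa\tau/2+C'\epsilon\tau\log n$, where $C'$ depends only on $\gamma$. For $c<\kappa/(2C')$ this is negative, contradicting minimality. ∎

## C. Proofs of Theorem 1 and Corollaries 2 and 3

Put
$$C=2C_1+5,\qquad\theta=\frac N{n\log n},\qquad d_0=\lceil10\,\theta^{-2}\log n\rceil,\qquad m=\Big\lfloor\frac{d-1}{d_0}\Big\rfloor-1.$$
For large $n$ we have $d_0\le(\log n)^{C-1}$ and $d/(2d_0)\le m\le N/2$. We may assume $|G_r|\ge N/2$, which holds with probability $1-o(1)$ and can be checked from $G_r$. Then $m\le K$.

**Embedding.** Give each vertex of $\Gamma^*$ two *tokens*. A vertex $x$ or $y$ of $\Gamma$ receives $\{x,x'\}$ or $\{y,y'\}$. For a slot $h=xy$, introduce tokens $h^0,\dots,h^3$ and assign
$$h_1:\{x,h^1\},\qquad h_2:\begin{cases}\{h^1,h^2\}&h\in\Gamma,\\\{h^1,h^0\}&h\notin\Gamma,\end{cases}\qquad h_3:\{h^2,h^3\},\qquad h_4:\{h^3,y\}.$$
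The ends of an added isolated edge receive one common new token and one private token each. A source and a target share one token if they are adjacent, and none otherwise.

There are at most $5n$ tokens. By Hoeffding's inequality for random sign vectors, we can represent them by unit vectors in $\mathbb R^{d_0}$ whose pairwise inner products have absolute value at most $\theta$.

Choose orthogonal copies $E_0,\dots,E_m$ of $\mathbb R^{d_0}$ in $\mathbb R^{d-1}$. Distribute the slots among the *blocks* $E_1,\dots,E_m$, at most $2K/m$ to each. Place the vectors of $h^0,h^1,h^2$ in the block of $h$, and all other token vectors in $E_0$. These choices depend only on $G_r$.

Represent each vertex by the normalized sum $\xi$ of its two token vectors. A source and a target then have inner product $\frac12+O(\theta)$ if adjacent, and $O(\theta)$ otherwise. Only the sources $h_2$ depend on the table. Each of them lies entirely in its block, and every vertex has a component in at most one block.

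For $s\in[0,1]$, use the unit vectors $(\sqrt s\,\xi,\sqrt{1-s})\in\mathbb R^d$. Let $\mu$ be uniform on the sources and $\nu$ uniform on the targets. Put
$$\kappa_s=2\psi(1-s/2)-2\psi(1-s).$$
Up to $O(\theta)$, the cost is $2-2\psi(1-s/2)$ on $\Gamma^*$ and is larger by $\kappa_s$ elsewhere. Therefore
$$\mathcal S_\epsilon(\mu,\nu)=2-2\psi(1-s/2)+\epsilon\log n+\frac{F(\kappa_s)}n+O(\theta). \tag{4}$$

Since $\kappa_0=0<\kappa_1$, some $s_*$ has $\kappa_{s_*}=\kappa_1/2$. Take $c$ from Proposition 3 with $\kappa=\kappa_{s_*}$. Both $\theta$ and $(\log n)^{-C}$ are $o(N/n)$. So, with probability $1-o(1)$, estimates of (4) within $(\log n)^{-C}$ at $s=s_*$ and $s=1$ determine the case.

**Simulating kernel evaluations.** Suppose an algorithm achieves this accuracy with at most $q=\lfloor n^{1-\gamma}d\rfloor$ evaluations. List the sources $h_2$ in uniformly random order, and the other points in a fixed order. Initially all the sources $h_2$ are *unexposed*.

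A query on two distinct points is a *hit* if one of them is unexposed and the other has a component in its block. On a hit, expose the one or two unexposed points involved, read their table entries, and compute the answer.

Any other query between an unexposed point and a different point has answer $\psi(1-s)$. Diagonal queries have answer 1. All remaining queries involve only known vectors. The simulation thus reads at most two table entries per hit.

Put $\ell=\lceil30q/m\rceil$. Then $\ell\to\infty$ and $\ell=O(d_0n^{1-\gamma})=o(N^{1-\gamma/2})$. In particular $4\ell\le K$.

Fix the table, the algorithm's randomness and a set $I$ of $\ell$ query times. Consider a modified run that treats every query outside $I$ as a non-hit without checking, and exposes the points queried at times in $I$. Stop it if its answers become inconsistent with every input.

In this run, the unexposed points remain uniformly ordered given the past. At a time in $I$ whose query involves an unexposed point, reveal the other point first. The unexposed point is then uniform among at least $K/2$ slots, of which at most $2K/m$ give a hit. So all times in $I$ are hits with probability at most $(4/m)^\ell$.

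If the first $\ell$ hits of the true run occur exactly at the times in $I$, the two runs agree through those times. Hence
$$\mathbb P(\text{at least }\ell\text{ hits})\le\binom q\ell\Big(\frac4m\Big)^\ell\le\Big(\frac{4e}{30}\Big)^\ell=o(1).$$

Run the simulation a constant number of times for each of the two values of $s$. Stop any run that reaches $\ell$ hits, and take medians. This identifies the case with probability at least $0.9$ and reads $O(\ell)=o(N^{1-\gamma/2})$ table entries. That contradicts Proposition 2 and proves Theorem 1. ∎

*Proof of Corollary 2.* List both possible positions of every source $h_2$, together with the other sources. Pad the list to length $2n$ with points of weight zero. The list depends only on $G_r$ and $s$, and each weight is determined by at most one table entry. An algorithm reading fewer than $n^{1-\gamma}=o(N^{1-\gamma/2})$ weights would again contradict Proposition 2 through (4). ∎

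*Proof of Corollary 3.* The targets do not depend on the table, and no source $h_2$ shares a token with another source. So $G_r$ and $s$ determine both self-transport terms up to $O(\theta)$. An estimate of the debiased divergence therefore gives an estimate of (4) within $o(N/n)$, and the proof of Theorem 1 applies. ∎

## D. Proof of Proposition 1

Since $\psi$ is injective, each evaluation reveals an inner product. The Gram matrix of the $2n$ points has unit diagonal and rank at most $d$. Pivoted Cholesky factorization, which is an adaptive Nyström method, recovers it from at most $d$ columns. This proves the first bound.

For the second bound we use the dual argument of [5, 6]. Let $\varphi,\chi$ be optimal dual potentials, and put $p=e^{(\varphi+\chi-c_{\mathcal H})/\epsilon}$. This density integrates to 1 in each variable. These identities show that each potential has oscillation at most 4. Hence $p\le e^{8/\epsilon}$ and $\int p^2\,d\mu\,d\nu\le e^{8/\epsilon}$. Since $\mathcal S_\epsilon\in[0,4]$, the potentials can be normalized to be bounded by 8.

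Draw $\ell$ independent points from each measure. Let $\hat\mu,\hat\nu$ be the empirical measures, with potentials $\hat\varphi,\hat\chi$ normalized in the same way. The empirical dual objective at $(\varphi,\chi)$ is
$$Z=\int\varphi\,d\hat\mu+\int\chi\,d\hat\nu-\epsilon\iint(p-1)\,d\hat\mu\,d\hat\nu.$$
It has mean $\mathcal S_\epsilon(\mu,\nu)$ and variance $O(e^{8/\epsilon}/\ell)$. Concavity of the dual objective gives
$$0\le\mathcal S_\epsilon(\hat\mu,\hat\nu)-Z\le\int(\hat\varphi-\varphi)\Big(1-\int p\,d\hat\nu\Big)d\hat\mu+\int(\hat\chi-\chi)\Big(1-\int p\,d\hat\mu\Big)d\hat\nu .$$
The right side has expectation at most $32\,e^{4/\epsilon}\ell^{-1/2}$. By Markov's inequality, $\ell=O(e^{8/\epsilon}\delta^{-2})$ suffices for error $\delta$ with probability $2/3$. Computing $\mathcal S_\epsilon(\hat\mu,\hat\nu)$ takes $\ell^2$ evaluations. ∎
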